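# A Short Proof of Oracle Normality for Factor Loadings in Network-linked Data

Claude

*Autonomous unpublished manuscript*

## Summary

Factor loadings for network-linked data can be estimated by regressing the node variables on a spectral embedding of the network. The main inferential theorem of Li, Xu and Zhu states that this estimator is asymptotically normal, with the variance it would have if the factors were observed. We give a self-contained proof of about one page. It uses the eigenvalue equation, elementary variance calculations, Weyl's inequality and the Lindeberg–Feller theorem.

The setting is theirs. There is a fixed number of non-random factors with nonsingular limiting covariance, the edge probability matrix is positive semidefinite with rank equal to the embedding dimension, and the errors have finite variance and are independent of the network. The theorem holds under each of their three sets of identifiability conditions once the embedding is orthogonally aligned with the true factors. Under the set that makes the factor covariance diagonal, and with separated variances, the alignment can be computed from the data up to the order and signs of the columns. Under the other two sets, we show that the statement without alignment is false in general.

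*Some key words:* Adjacency spectral embedding; factor analysis; generated regressors; network-linked data.

## 1. Introduction

Regression on estimated factors is a basic operation in factor analysis. For inference, one needs to know whether the estimated factors may be treated as observed. For large panels this question is well understood (Bai, 2003; Bai & Ng, 2006), and the limiting law of the loadings is known to depend on the restrictions used to identify them (Bai & Li, 2012; Bai & Ng, 2013).

When the observations are also linked by a network, the factors can be recovered from the links. Li, Xu & Zhu (2025), henceforth LXZ, introduce a model in which some factors drive the network, some drive the node variables, and some drive both. Their Theorem 4, the optimality result highlighted in their abstract, says that least squares on the centred spectral embedding has the same normal limit as least squares on the true factors. This is the theorem proved here. Their proof is in a supplement that we have not seen; their main text works in the spectral embedding framework of Athreya et al. (2018).

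In the network literature, related regression results are due to Le & Li (2022) and Hayes et al. (2025). The latter is the closest, and obtains the oracle limit up to an orthogonal matrix for independent and identically distributed latent positions. The usual route to such results combines a concentration inequality for the spectral norm of the noise, the Davis–Kahan theorem, and a decomposition of the embedding error into several remainders (Athreya et al., 2018; see also Hayes & Levin, 2026). The concise treatment of Cape et al. (2019) uses the first two tools together with an infinite matrix series and an approximate commutation argument. For panel data, Bai & Ng (2020) shorten the classical proofs by working from the eigenvalue equation with five asymptotically equivalent rotation matrices. Starting from that equation, with a rotation that is not orthogonal, is an idea we take from Bai & Ng (2002, 2020) and Bai (2003).

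We show that this idea becomes especially short for a symmetric adjacency matrix. First, the eigenvalue equation leaves a single remainder, which satisfies a linear equation in itself. That equation bounds the remainder and its linear functionals, and near-orthogonality of the rotation follows in one line. No eigenvector of the population matrix is introduced, so no subspace perturbation theorem, commutation argument or series is needed. A variance calculation replaces matrix concentration. Second, the whole response is treated as one vector independent of the network. This handles the signal, the omitted factors and the noise together, and puts the aligned estimator within $O_p(n^{-1})$ of the oracle. Lastly, we make explicit the role of the orthogonal alignment, which the statement in LXZ does not display.

## 2. The Generalized Factor Model

### 2.1. Model Setup

We observe an $n\times p$ matrix $Y$ and an $n\times n$ adjacency matrix $A$. The factor matrix $Z=(Z_1\ Z_2\ Z_3)$ has blocks of fixed, known widths $k_1,k_2,k_3$. Write $Z_{12}=(Z_1\ Z_2)$, $Z_{23}=(Z_2\ Z_3)$ and $d=k_1+k_2$. The model of LXZ is

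$$Y=1_n\mu^T+Z_{23}\Lambda^T+\mathcal E, \tag{1}$$

$$A_{il}\sim\mathrm{Bernoulli}(P_{il})\ \text{ independently for } i<l,\qquad P=\alpha1_n^T+1_n\alpha^T+Z_{12}Z_{12}^T, \tag{2}$$

where all entries of $P$ lie in $[0,1]$. The rows of $\mathcal E=(\epsilon_{ij})$ are independent and identically distributed, with mean zero and diagonal covariance $\Psi$. The two data sources are connected only through the factors, so $\mathcal E$ is independent of $A$. In all limits, $j$ and the law of $\epsilon_{1j}$ are fixed, while $p$ may vary arbitrarily with $n$.

Partition $\Lambda=(\Lambda_2\ \Lambda_3)$ and put $\Lambda_{12}=(0_{p\times k_1}\ \Lambda_2)$. Rows are written as column vectors: $\lambda_j$ and $\lambda_{j,12}$ are the $j$th rows of $\Lambda$ and $\Lambda_{12}$, and $z_{i,12}$ is the $i$th row of $Z_{12}$.

Let $J=I-1_n1_n^T/n$ and $M_{12}=Z_{12}^TZ_{12}/n$, and let $e_i$ be the $i$th coordinate vector. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and orders of magnitude of matrices refer to this norm. The Frobenius norm is $\|\cdot\|_F$.

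### 2.2. Identifiability Conditions

Corollary 1 of LXZ lists three alternative sets of conditions. Each includes or implies

$$Z^T1_n=0,\qquad Z_{12}^TZ_3=0. \tag{3}$$

The remaining requirements are as follows.

* *Set 1.* The matrix $\Lambda_2^T\Psi^{-1}\Lambda_2/p$ is diagonal with no repeated diagonal entry, and $I_{k_3}$ is a submatrix of $\Lambda_3$.
* *Set 2.* The matrix $Z^TZ$ is diagonal with no repeated diagonal entry, and $\Lambda_3^T\Psi^{-1}\Lambda_3/p=I_{k_3}$.
* *Set 3.* Both $Z_{12}^TZ_{12}$ and $Z_3^TZ_3$ have simple spectrum, the latter is diagonal, $\Lambda_2$ is lower triangular, and $\Lambda_3^T\Psi^{-1}\Lambda_3/p=I_{k_3}$.

Signs are fixed by making the first nonzero entry in each column of $Z$ positive. The proof of the main theorem uses only (3), so it treats the three sets at once.

### 2.3. Estimation Approach

*Step 1: Embedding the network.* Let $S$ be the diagonal matrix of the $d$ largest singular values of $A$, and let $U$ contain corresponding orthonormal singular vectors. Set

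$$\hat X=US^{1/2},\qquad \hat Z_{12}=J\hat XW^T.$$

The orthogonal matrix $W$ orients the embedding, and corresponds to the rotation in Step 1c of Algorithm 1 in LXZ. It is specified in Section 3.1, and other choices are treated in Corollary 1.

*Step 2: Estimating the loadings.* With $y$ denoting the $j$th column of $Y$, the estimator and its oracle counterpart are

$$\hat\lambda_{j,12}=(\hat Z_{12}^T\hat Z_{12})^{-1}\hat Z_{12}^Ty,\qquad \lambda^{\mathrm o}_{j,12}=(Z_{12}^TZ_{12})^{-1}Z_{12}^Ty.$$

Both design matrices are centred, so centring $y$ makes no difference. The proofs show that the required inverses exist with probability tending to one. On the complementary event the estimators may be defined arbitrarily.

## 3. Theoretical Analysis

### 3.1. Asymptotic Properties of the Network Embedding

We keep the numbering of the assumptions in LXZ.

**I.** The matrix $Z$ is non-random, and $Z^TZ/n$ converges to a nonsingular limit.

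**II.** We have $A=A^T$ and $A_{ii}=0$ for every $i$.

**III.** The matrix $P$ is positive semidefinite, with $P=XX^T$ for an $n\times d$ matrix $X$.

**IV.** For some constant $C$ and every $j$, $0<\Psi_{jj}\le C$ and $\|\lambda_j\|\le C$.

**V.** One of Sets 1–3 holds.

LXZ also assume a lower bound on the largest expected degree and a bound on the limit in Assumption I; neither is used here. That $X$ has $d$ columns is implicit in their Section 3.1, where $X^TX/n$ is written as $M_{12}$ plus a rank-one matrix. Remark 2 shows that the theorem fails without this convention.

By (2) and (3), $(JX)(JX)^T=JPJ=Z_{12}Z_{12}^T$. Hence $JX$ and $Z_{12}$ differ by an orthogonal right factor, and we choose $X$ so that $JX=Z_{12}$. Its rows satisfy $\|x_i\|^2=P_{ii}\le1$, which gives $\|X\|_F^2\le n$ and $\|z_{i,12}\|\le2$. Since $X^TX\succeq X^TJX=nM_{12}$, Assumption I implies that

$$X^TX\succeq cnI_d\quad\text{for some } c>0 \text{ and all large } n. \tag{4}$$

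Define

$$H=X^T\hat XS^{-1},\qquad W=H(H^TH)^{-1/2}. \tag{5}$$

Thus $H^T$ is the coefficient matrix in the regression of $X$ on $\hat X$, and $W$ is the orthogonal matrix nearest to $H$. It depends on $A$ and $X$, but not on $Y$ or $j$. The next theorem contains everything we need to know about the embedding.

**Theorem 1.** *Under Assumptions II and III and condition (4), the error $D=\hat XW^T-X$ satisfies*

$$D=O_p(1),\qquad v^TD=O_p(1)$$

*for every sequence of random vectors $v\in\mathbb R^n$ that are independent of $A$ and have $E\|v\|^2=O(n)$.*

The first bound alone would give $v^TD=O_p(n^{1/2})$, which is the same order as the sampling noise in the normal equations. The second bound gains a factor of $n^{1/2}$, and this makes the estimated regressors harmless.

The proof also yields the row-wise limit in Theorem 2 of LXZ. We record it as a by-product; it is not used for the loadings.

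**Proposition 1.** *Suppose that Assumptions II and III hold, $Z_{12}$ is centred, and $X^TX/n$ tends to a nonsingular matrix $\overline M_X$. Fix $i$, and suppose that $n^{-1}\sum_{l\ne i}P_{il}(1-P_{il})x_lx_l^T\to Q_i$. Then, with the orientation (5),*

$$n^{1/2}(\hat z_{i,12}-z_{i,12})\to\mathcal N\big(0,\overline M_X^{-1}Q_i\overline M_X^{-1}\big)\quad\text{in distribution}.$$

### 3.2. Asymptotic Properties of the Loading Estimator

We now state the main result. Its second assertion is Theorem 4 of LXZ.

**Theorem 2.** *Suppose that Assumptions I–V hold, and let $\overline M_{12}=\lim M_{12}$. With the orientation (5), for each $j$, as $n\to\infty$,*

$$\hat\lambda_{j,12}-\lambda^{\mathrm o}_{j,12}=O_p(n^{-1})$$

*and*

$$n^{1/2}(\hat\lambda_{j,12}-\lambda_{j,12})\to\mathcal N\big(0,\overline M_{12}^{-1}\Psi_{jj}\big)\quad\text{in distribution}. \tag{6}$$

The theorem requires no relation between $p$ and $n$, no error moments beyond the second, and no gaps between the eigenvalues of $\overline M_{12}$. For comparison, Remark 1 of LXZ reports a bias of order $n^{-1}\log^{1/2}n$ from estimating the factors.

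The particular alignment (5) is not essential. It can be replaced by the usual Procrustes rotation or, under Set 2, by the rotation that imposes the identifiability condition on the estimate.

**Corollary 1.** *Under Assumptions I–V, the limit (6) also holds for the following orientations of $J\hat X$.*

*(a) The orientation that minimizes the Frobenius distance to $Z_{12}$.*

*(b) The orientation that makes the Gram matrix diagonal, with entries ranked as those of $M_{12}$ and with suitable column signs. Here we assume Set 2, and that the smallest gap $\delta_n$ between diagonal entries of $M_{12}$ satisfies $n^{1/2}\delta_n\to\infty$. If the entries of $z_{1,12}$ are positive and bounded away from zero, the signs may be chosen by making the first estimated row positive.*

The gap condition holds whenever the diagonal entries remain distinct in the limit. The next two remarks explain why the alignment and the rank convention belong in the statement of the theorem.

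*Remark 1.* Under Sets 1 and 3, (6) cannot hold in general for an estimator computed from $(A,Y)$ alone. Take $k_1\ge2$, with the first two diagonal entries of $\overline M_{12}^{-1}$ unequal. Such models exist: any centred $Z_{12}$ with rows of norm at most $1/8$ gives a valid $P$ through $x_i=m+z_{i,12}$ with $\|m\|=1/2$. Now exchange the first two columns of $Z_1$. This preserves Assumptions I–IV, Sets 1 and 3, the sign convention, the vector $\lambda_{j,12}$ and the law of $(A,Y)$. It changes the covariance in (6), so no statistic satisfies (6) in both models.

Set 3 has a further obstruction for any $k_1$ when $k_2\ge2$. If the estimate of $\Lambda_2$ is rotated to be lower triangular, its $(1,2)$ entry is identically zero, whereas (6) assigns that entry a positive variance. A theorem covering all three sets must therefore refer to an aligned estimator.

*Remark 2.* Positive semidefiniteness alone would allow $P$ to have rank $d+1$, and then (6) can fail for every orientation. Take $n$ even, $d=1$ and $P=1_n1_n^T/2+zz^T$, where $z$ is centred with entries $\pm1/4$. Let $u$ be the leading unit eigenvector of $A$. Weyl's inequality gives

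$$n/2-2\|A-P\|\le u^TPu\le n/2-(7n/16)\|Ju\|^2.$$

By Lemma S1 below, $Ju=o_p(1)$, so $\|\hat Z_{12}\|^2=o_p(n)$. With Gaussian errors, $n^{1/2}\hat\lambda_{j,12}$ is, up to sign, conditionally normal given $A$. Its conditional variance $n\Psi_{jj}/\|\hat Z_{12}\|^2$ diverges in probability, which rules out (6).

## 4. Discussion

The complete proof of Theorem 2 is in Sections S1–S3 of the Supplementary Material below. Its ingredients have close relatives in the panel literature. The definition of $H$ parallels equations (6) and (7) of Bai & Ng (2020), the bound on the squared noise matrix parallels their Lemma 1, and the relation $H^TH=I+O_p(n^{-1})$ is a symmetric counterpart of their Lemma 3. Iterating our equation (S2) indefinitely gives the series used by Cape et al. (2019). The saving comes from bounding the remainder in terms of itself, and from the fact that $H$ serves both as the rotation and, transposed, as a regression coefficient.

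The argument relies on (4), which Assumption I guarantees and which makes the network dense. Part of the machinery in Cape et al. (2019) and Hayes et al. (2025) serves to cover sparse or weighted networks, or to give bounds that are uniform over nodes. We make no claim about those problems, nor about the estimation of $Z_3$ and the testing procedures of LXZ.

## Supplementary Material

We use two standard results.

* *Weyl's inequality* (Bhatia, 1997, Corollary III.2.6). The $a$th largest eigenvalues of symmetric matrices $B$ and $B'$ differ by at most $\|B-B'\|$.
* *The Lindeberg–Feller theorem* (van der Vaart, 1998, Proposition 2.27). For each $n$, let $\xi_{n1},\dots,\xi_{nn}$ be independent centred random vectors. If $\sum_i\operatorname{cov}(\xi_{ni})\to\Sigma$ and $\sum_iE\{\|\xi_{ni}\|^2\,1(\|\xi_{ni}\|>t)\}\to0$ for every $t>0$, then $\sum_i\xi_{ni}\to\mathcal N(0,\Sigma)$ in distribution.

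Throughout, $N=A-P$.

### S1. Moments of the Network Noise

**Lemma S1.** *Under (2) and Assumption II, for non-random $u,v\in\mathbb R^n$,*

$$E(u^TNv)^2\le2\|u\|^2\|v\|^2,\qquad E\|Nv\|^2\le2n\|v\|^2,\qquad E\|N\|^4\le2n^3.$$

*Proof.* All entries of $N$ lie in $[-1,1]$. The diagonal is non-random, and the entries above it are independent and centred, with variances at most $1/4$. In

$$u^TNv=\sum_iN_{ii}u_iv_i+\sum_{i<l}N_{il}(u_iv_l+u_lv_i),$$

the first sum is at most $\|u\|\|v\|$ in absolute value. The second is centred, with variance at most $\|u\|^2\|v\|^2/2$. This proves the first bound, and summing it over $u=e_1,\dots,e_n$ proves the second.

For $m\ne i$,

$$(N^2)_{im}=N_{im}(N_{ii}+N_{mm})+\sum_{l\ne i,m}N_{il}N_{lm} \tag{S1}$$

is a sum of $n-1$ independent centred terms, each of variance at most one. Also $0\le(N^2)_{ii}\le n$. Hence $E\|N^2e_i\|^2\le2n^2$, and the third bound follows from $\|N\|^4=\|N^2\|^2\le\sum_i\|N^2e_i\|^2$. $\square$

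### S2. Proof of Theorem 1

Lemma S1, applied to the columns of $X$ and conditionally on $v$, gives with Markov's inequality

$$N=o_p(n),\qquad NX=O_p(n),\qquad Nv=O_p(n),\qquad v^TNX=O_p(n).$$

By (4), $P$ has $d$ eigenvalues of at least $cn$, and its other eigenvalues are zero. We work on the event $\|N\|<cn/2$, whose probability tends to one. By Weyl's inequality, $d$ eigenvalues of $A$ then exceed $cn/2$, and the others are smaller than $cn/2$ in absolute value. Therefore

$$A\hat X=\hat XS,\qquad \hat X^T\hat X=S,\qquad S^{-1}=O_p(n^{-1}),\qquad \|H\|\le\|X\|\,\|S^{-1/2}\|=O_p(1).$$

Put $R=\hat X-XH$. Since $A=XX^T+N$, the eigenvalue equation reads $\hat X=XH+N\hat XS^{-1}$, that is,

$$R=(NXH+NR)S^{-1}. \tag{S2}$$

Taking norms in (S2) gives $\|R\|\le O_p(1)+o_p(1)\|R\|$, so $R=O_p(1)$. Multiplying (S2) by $v^T$ then gives

$$v^TR=\{(v^TNX)H+(Nv)^TR\}S^{-1}=O_p(1).$$

Each column of $X$ is an admissible choice of $v$, so in particular $X^TR=O_p(1)$.

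Next multiply $\hat X=XH+R$ on the left by $S^{-1}\hat X^T$. Because $S^{-1}\hat X^TX=H^T$,

$$I_d=H^TH+S^{-1}(H^TX^TR+R^TR)=H^TH+O_p(n^{-1}).$$

Thus the singular values of $H$ are $1+O_p(n^{-1})$, and

$$HW^T-I_d=W\{(H^TH)^{1/2}-I_d\}W^T=O_p(n^{-1}).$$

Finally,

$$D=X(HW^T-I_d)+RW^T. \tag{S3}$$

Since $\|X\|\le n^{1/2}$ and $v^TX=O_p(n)$, both assertions follow. $\square$

### S3. Proof of Theorem 2

By (1) and (3), the oracle satisfies

$$n^{1/2}(\lambda^{\mathrm o}_{j,12}-\lambda_{j,12})=M_{12}^{-1}\sum_{i=1}^nn^{-1/2}z_{i,12}\epsilon_{ij}.$$

The sum has covariance $\Psi_{jj}M_{12}\to\Psi_{jj}\overline M_{12}$, and $\overline M_{12}$ is positive definite by Assumption I. Since $\|z_{i,12}\|\le2$, the Lindeberg sum is at most $4E\{\epsilon_{1j}^2\,1(2|\epsilon_{1j}|>tn^{1/2})\}$, which tends to zero. The oracle therefore has the limit (6). In particular, $\lambda^{\mathrm o}_{j,12}=O_p(1)$.

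Now $\hat Z_{12}=Z_{12}+JD$. The vector $Jy$ is independent of $A$, and $E\|Jy\|^2\le\|Z_{23}\lambda_j\|^2+n\Psi_{jj}=O(n)$ by Assumptions I and IV. Apply Theorem 1 with $v=Jy$, and with $v$ equal to each column of $Z_{12}=JZ_{12}$. This gives

$$\hat Z_{12}^Ty=Z_{12}^Ty+O_p(1),\qquad \hat Z_{12}^T\hat Z_{12}=Z_{12}^TZ_{12}+O_p(1). \tag{S4}$$

Hence $(\hat Z_{12}^T\hat Z_{12})^{-1}=O_p(n^{-1})$. Using (S4) and the oracle normal equations $Z_{12}^Ty=Z_{12}^TZ_{12}\lambda^{\mathrm o}_{j,12}$, we obtain

$$\hat\lambda_{j,12}-\lambda^{\mathrm o}_{j,12}=(\hat Z_{12}^T\hat Z_{12})^{-1}\big(\hat Z_{12}^Ty-\hat Z_{12}^T\hat Z_{12}\lambda^{\mathrm o}_{j,12}\big)=O_p(n^{-1}).$$

This difference is $o_p(n^{-1/2})$, so (6) follows. $\square$

### S4. Proof of Corollary 1

Any other orientation has the form $\hat Z_{12}G$ with $G$ orthogonal, and produces the estimator $G^T\hat\lambda_{j,12}$. Since $\hat\lambda_{j,12}=O_p(1)$, it suffices to show that $G=I_d+o_p(n^{-1/2})$.

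(a) The minimizer is $G=B(B^TB)^{-1/2}$, where $B=\hat Z_{12}^TZ_{12}/n$. Theorem 1 gives $B=M_{12}+O_p(n^{-1})$. The map $B\mapsto B(B^TB)^{-1/2}$ is smooth near $\overline M_{12}$ and equals $I_d$ at every positive definite matrix. Hence $G=I_d+O_p(n^{-1})$.

(b) Write $M_{12}=\operatorname{diag}(m_1,\dots,m_d)$ and $\hat M=\hat Z_{12}^T\hat Z_{12}/n$. By (S4), $\hat M=M_{12}+O_p(n^{-1})$. By Weyl's inequality and the matching ranking, the diagonal matrix $G^T\hat MG$ also equals $M_{12}+O_p(n^{-1})$. Therefore

$$M_{12}G-GM_{12}=O_p(n^{-1}).$$

The $(a,b)$ entry of the left side is $(m_a-m_b)G_{ab}$. Thus $G_{ab}=O_p\{(n\delta_n)^{-1}\}=o_p(n^{-1/2})$ for $a\ne b$, and orthogonality gives $|G_{aa}|=1+o_p(n^{-1})$. Choosing the column signs so that $G_{aa}>0$ proves the claim.

For the last assertion, Theorem 1 with $v=n^{1/2}Je_1$ gives $\hat z_{1,12}-z_{1,12}=O_p(n^{-1/2})$. The $(1,a)$ entry of $\hat Z_{12}G$ is therefore $G_{aa}(Z_{12})_{1a}+o_p(1)$. It has the sign of $G_{aa}$ with probability tending to one. $\square$

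### S5. Proof of Proposition 1

Condition (4) holds, so Section S2 applies. For fixed $i$, the terms of (S1) for different values of $m$ involve different sets of edges. The centred variables $(N^2)_{im}$, $m\ne i$, are therefore uncorrelated, and each has variance at most $n$. As $\|x_m\|\le1$ and $(N^2)_{ii}\le n$, it follows that $e_i^TN^2X=O_p(n)$. Section S1 also gives $N^2e_i=O_p(n)$.

Multiplying (S2) first by $e_i^TN$ and then by $e_i^T$, we obtain

$$e_i^TNR=O_p(1),\qquad e_i^TR=e_i^TNXHS^{-1}+O_p(n^{-1}).$$

By Theorem 1, $WSW^T=(X+D)^T(X+D)=X^TX+O_p(1)$. Hence

$$nHS^{-1}W^T=(HW^T)(WSW^T/n)^{-1}\to\overline M_X^{-1}\quad\text{in probability}.$$

Centring changes each row of $D$ by $1_n^TD/n=O_p(n^{-1})$. Together with (S3) and $e_i^TNX=O_p(n^{1/2})$, these facts give

$$n^{1/2}(\hat z_{i,12}-z_{i,12})=\overline M_X^{-1}\sum_{l\ne i}n^{-1/2}N_{il}x_l+o_p(1).$$

The summands are independent, centred and bounded in norm by $n^{-1/2}$, and their total covariance tends to $Q_i$. The Lindeberg–Feller theorem completes the proof. $\square$
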